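# The Limits of Adaptive Regression: Convex Surrogates, Logarithmic Loss, and Usable Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster and Krishnamurthy (2021) showed that switching from the square loss to the logarithmic loss lets regression-based decision makers adapt to a small optimal loss. Could a better algorithm achieve this with the square loss? Could a better convex loss achieve more? We give negative answers for learners that access a general function class through empirical risk minimization, even with superpolynomially many adaptive calls on data of their choosing.

First, no use of convex losses attains the optimal variance-dependent rate, or removes the dependence on the number of actions $A$ from cost-sensitive classification, although both are statistically possible. Second, weighted least squares suffers regret $\widetilde\Omega(\sqrt{AT\log|\mathcal F|})$ in contextual bandits even when the optimal policy has zero loss. We determine the optimal rate for every power loss between the square and logarithmic losses. Both results follow from a one-round complexity measure which characterizes, up to a logarithmic factor in $\log|\mathcal F|$, the regret attainable by Gibbs sampling with any family of surrogate losses in any finite decision problem.

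## 1 Introduction

A standard way to learn a decision rule is to fit a model of the expected losses and act on its predictions. This replaces a discontinuous objective, the loss of the induced policy, with a convex function of the predictions.

Foster and Krishnamurthy (2021) found that the choice of this function matters. The least-squares plug-in classifier can converge slowly when the optimal loss $L^\star$ is tiny. The log loss gives a *first-order* rate, which improves with $L^\star$, and their algorithm FastCB extends this to contextual bandits.

Their counterexample concerns a single unweighted fit, so it leaves three questions open.

1. **Is the log loss necessary?** For linear models, reweighted least squares gives first-order and even variance-dependent guarantees (Wagenmaker et al., 2022; Zhao et al., 2023).
2. **Can another convex loss adapt to the variance?** Li and Jun (2025) show that variance-dependent regression is statistically possible, using a min-max estimator whose computation they leave open.
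3. **Can regression match direct policy optimization?** The plug-in bound of Foster and Krishnamurthy (2021, Theorem 3) has a factor $\sqrt A$ that direct optimization avoids. They remove it for multiclass classification, but not for general costs.

**Contributions.** We settle these questions in the oracle model.

- *Convex losses* (Theorem 1). The rate $\sqrt{A\log|\mathcal F|/n}$ of ordinary least squares is optimal, up to a logarithmic factor, among all learners built on convex losses. This holds with full information, and even when the average variance is as small as the rate itself.
- *Proper losses* (Theorem 2). We lower bound contextual bandit regret in terms of the curvature of the oracle's loss near zero. The bound is tight for power losses. For the square loss, it rules out any polynomial gain from small $L^\star$.
- *A general characterization* (Theorem 3). The complexity measure behind these lower bounds also gives an upper bound, for every surrogate family and every finite decision problem.

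**Technical highlights.** The proofs have two ingredients.

1. *Usable information.* We measure how far an observation lets a surrogate loss favor the true function over a random decoy. Until this quantity accumulates to order $\log|\mathcal F|$, the oracle returns only decoys.
2. *Heavy tails at every scale.* We construct priors under which a rare observation produces a heavy-tailed posterior. A surrogate steep enough to exploit the observation loses more on some scale of the tail than it gains elsewhere.

**On the oracle model.** Our lower bounds count oracle calls and need no complexity assumptions. The hard classes are nonconvex and unstructured, so the results constrain general-purpose reductions. They do not constrain algorithms that exploit a particular class, such as linear functions.

### 1.1 Organization

Section 2 states the lower bounds. Section 3 introduces the complexity measure and outlines the proofs. Sections 4 to 6 give examples, related work and open problems. Complete proofs are in the appendices.

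## 2 Lower Bounds for Regression Oracles

Pairs $(x,\ell)$ with $\ell\in[0,1]^A$ are drawn i.i.d. from an unknown distribution $\mathcal D$. The class $\mathcal F$ is a list of $N$ functions $\mathcal X\to[0,1]^A$. We assume *realizability*: $f^\star(x):=\mathbb E[\ell\mid x]$ belongs to $\mathcal F$. Write
$$L(\pi)=\mathbb E\,\ell(\pi(x)),\qquad L^\star=\min_\pi L(\pi),\qquad \mathrm{Var}(\mathcal D)=\mathbb E\max_a\mathrm{Var}(\ell(a)\mid x).$$
In *statistical learning*, the learner sees $n$ complete pairs and outputs a policy $\widehat\pi$. In *contextual bandits*, it sees $x_t$, chooses $a_t$ and observes $\ell_t(a_t)$. Its regret is $\mathbf{Reg}=\mathbb E\sum_{t\le T}\ell_t(a_t)-TL^\star$.

**Oracles.** A *surrogate family* $\mathcal C$ is a set of functions of the prediction vector, closed under sums and nonnegative scaling. A query is a list of pairs $(x_i,\psi_i)\in\mathcal X\times\mathcal C$, with objective $J(f)=\sum_i\psi_i(f(x_i))$.

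- The *ERM oracle* returns a uniformly random minimizer of $J$ over $\mathcal F$.
- The *Gibbs oracle* returns $f\in\mathcal F$ with probability proportional to $e^{-J(f)}$.

Both reveal the returned function on all of $\mathcal X$. A *$(\mathcal C,Q)$-learner* accesses $\mathcal F$ only through these oracles and always submits at most $Q$ pairs in total, with each query counting at least once. It may be adaptive, randomized and improper, and its other computation is unrestricted. This permits reweighting, relabeling, subsampling, boosting, and estimating exponential-weights forecasts by sampling.

**Additional notation.** The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants. Tildes hide polylogarithmic factors in $A$, $n$ and $T$.

### 2.1 Arbitrary Convex Losses

Let $\mathcal C_{\rm cvx}$ contain all convex functions on $[0,1]^A$ that are finite in the interior. They may couple the actions and depend arbitrarily on the data.

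**Theorem 1 (Convex surrogates).** *Let $A\ge2$, $Q\ge n\ge C$, $\sigma^2\in[1/n,1]$ and $\log N\ge C\log(An)\log Q$. For every $(\mathcal C_{\rm cvx},Q)$-learner, there is a realizable instance with $|\mathcal F|=N$ and $\mathrm{Var}(\mathcal D)\le\sigma^2$ on which, with probability at least $1/2$,*
$$L(\widehat\pi)-L^\star\ \ge\ c\min\left\{\sigma^2,\ \sqrt{\frac{A\log N}{n\log(An)}}\right\}.$$
*For $A=1$, the same bound holds for the error $\mathbb E_x|\widehat f(x)-f^\star(x)|$ of an estimator $\widehat f$.*

One least-squares call gives error $O(\sqrt{A\log N/n})$. The theorem is therefore tight, up to the logarithm, whenever $\sigma^2\ge\sqrt{A\log N/n}$.

In contrast, minimizing the empirical loss over the $N$ induced policies gives expected excess risk
$$O\Big(\sqrt{\sigma^2\log N/n}+\log N/n\Big).\tag{1}$$
This follows from Bernstein's inequality, since $\mathbb E(\ell(\pi(x))-\ell(\pi^\star(x)))^2\le4\sigma^2+L(\pi)-L^\star$ for an optimal policy $\pi^\star$. Li and Jun (2025) obtain (1) for regression, with $\log(Nn)$ in place of $\log N$.

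### 2.2 The Necessity of Logarithmic Curvature

Let $w:(0,1)\to(0,\infty)$ be integrable, and nonincreasing on $(0,1/2]$. The proper loss with curvature $w$ is
$$\ell_w(p,y)=\int_0^p(u-y)\,w(u)\,du .$$
Let $\mathcal C_w$ be generated by the maps $v\mapsto\ell_w(v_a,y)$, for all actions $a$ and all real labels $y$. The *power losses* have $w(u)=u^{-\alpha}$. The case $\alpha=0$ is the square loss, and $\alpha\to1$ gives the curvature of the log loss at zero. Define
$$W(p)=\int_0^p w(u)\,du,\qquad \kappa(m)=W(m)/W(1/2).$$

**Theorem 2 (Proper losses).** *Let $2\le A\le T\le Q$, $\log N\ge C\log^3T\log Q$ and $m\in[C/T,1/2]$. For every $(\mathcal C_w,Q)$-learner:*

1. *There is a realizable bandit instance with $|\mathcal F|=N$, $L^\star\le10m$ and*
$$\mathbf{Reg}\ \ge\ c\min\left\{Tm,\ \frac1{\log T}\sqrt{\frac{ATm\log N}{\kappa(m)}}\right\}.$$
2. *If $A\ge24\log T$ and $m\kappa(m)\le cA\log N/(T\log^3T)$, there is a realizable bandit instance with $|\mathcal F|=N$, $L^\star=0$ and $\mathbf{Reg}\ge cTm$.*

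FastCB has regret $O(\sqrt{ATL^\star\log N}+A\log N)$. A loss that places a polynomially small fraction $\kappa(m)$ of its curvature below $m$ is polynomially worse, however it is used.

**Corollary 1 (Tight rates).** *Fix $\alpha\in[0,1)$ and $w(u)=u^{-\alpha}$. Let $Q$ be a sufficiently large polynomial in $T$, and let $C\log^3T\log Q\le\log N\le T/(4A)$. Put $m_\alpha=(A\log N/T)^{1/(2-\alpha)}$ and let $m\in[0,1]$. If $m\ge m_\alpha$ or $A\ge24\log T$, the minimax regret of $(\mathcal C_w,Q)$-learners over instances with $L^\star\le m$ is*
$$\widetilde\Theta\Big(\sqrt{AT\log N\cdot\max\{m,m_\alpha\}^{\alpha}}\Big).$$

## 3 Overview of Analysis

### 3.1 Usable Information

A *finite decision problem* has finite sets of models, decisions and observations, and a finite set $V$ of predictions on which the surrogates are real-valued. A model $M$ specifies a correct prediction $v(M)\in V$, observation laws $P_M(\cdot\mid a)$, and regrets $\Delta(M,a)\in[0,1]$.

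In round $t$, nature picks $x_t$ and $M_t$ with $v(M_t)=f^\star(x_t)$, for a fixed $f^\star\in\mathcal F\subseteq V^{\mathcal X}$. The learner sees $x_t$, picks $a_t$ and observes $y_t\sim P_{M_t}(\cdot\mid a_t)$. Its regret is $\mathbb E\sum_t\Delta(M_t,a_t)$. Decisions may be policies and observations may be trajectories, so finite contextual MDPs are included.

For a distribution $\nu$ with full support on $V$, the *score* of $\psi\in\mathcal C$ is
$$g(v)=-\psi(v)-\log\mathbb E_\nu e^{-\psi}.$$
It satisfies $\mathbb E_\nu e^g=1$, and measures how much $\psi$ favors $v$ over a draw from $\nu$. For a prior $\mu$ on models and $\lambda\in(0,1]$, define the *usable information*
$$I(a)=I_\lambda(\mu,\nu,a)=\frac1\lambda\log\sum_y\ \sup_{g}\ \mathbb E_{M\sim\mu}\big[P_M(y\mid a)\,e^{\lambda g(v(M))}\big],$$
where the supremum is over scores. Taking $g=0$ shows that $I(a)\ge0$. With $\bar\Delta(a)=\mathbb E_\mu\Delta(M,a)$, set
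$$\mathsf{sdec}_{\gamma,\lambda}=\sup_{\mu,\nu}\min_a\{\bar\Delta(a)-\gamma I(a)\},\qquad \Gamma_\lambda(T,R)=\inf_{\gamma>0}\max\{T\,\mathsf{sdec}_{\gamma,\lambda},\ \gamma R\}.$$
The first quantity is a surrogate version of the Decision-Estimation Coefficient. It depends on the one-round problem and on $\mathcal C$, but not on $\mathcal F$.

**Theorem 3 (Characterization).** *Fix a finite decision problem, a surrogate family $\mathcal C$, and $T\ge3$.*

1. *Let $R=\log(eNT)$. Some $(\mathcal C,\mathrm{poly}(T,|V|))$-learner has regret at most $5\,\Gamma_{1/R}(T,R)+5$ for every class of size $N$, even if nature is adaptive.*
2. *Let $Q\ge T$, $\lambda\in(0,1]$ and $\log N\ge C(\log|V|+\lambda^{-1}\log Q)$. Every $(\mathcal C,Q)$-learner has regret at least $c\,\Gamma_\lambda(T,\log N)-3$ on some i.i.d. instance with a class of size $N$.*

To compare the two parts, apply part 2 with $\lambda=1/R$ to classes of log-size $CR\log(Q|V|)$. Up to constants, no learner does better on these classes than the learner of part 1 does on classes of size $N$.

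### 3.2 Hiding the True Function

Call $\nu$ *$(d,\Lambda)$-regular* if $V=V_1\times\dots\times V_d$, every surrogate is a sum of functions of single factors, and $\nu$ is a product of distributions whose atoms all have mass at least $e^{-\Lambda}$.

We use the following random *planted instance*. Let $k=100T^2$ and $|\mathcal X|=200Qk$. Independently draw distinct uniform points $z_1,\dots,z_k\in\mathcal X$, models $M_1,\dots,M_k\sim\mu$, and $f^\circ\sim\nu^{\otimes\mathcal X}$. Contexts are uniform on $\{z_i\}$, and $z_i$ carries model $M_i$. Set $f^\star(z_i)=v(M_i)$, and $f^\star=f^\circ$ elsewhere. The class consists of $f^\star$ and a fixed list $\mathcal F_0$ of $N-1$ *decoys*.

In the *reference run*, $x_t=z_t$ and the oracles use only $\mathcal F_0$. Put $K=\frac15\log N$. Let $\tau$ be the first round of this run with $\sum_{t\le\tau}I(a_t)>K/4$, or $T$ if there is none.

**Lemma 1 (Hiding).** *Let $Q\ge T\ge2$ and $\Lambda\ge1$. Suppose that $\nu$ is $(d,\Lambda)$-regular, $\min_aI(a)\le\Lambda$, and $K\ge C(\Lambda+\log d+\lambda^{-1}\log Q)$. Then $\mathcal F_0$ can be chosen so that, for every $(\mathcal C,Q)$-learner, the real and reference runs can be coupled to agree through the learner's move in round $\tau$ with probability at least $0.95$.*

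### 3.3 Priors with Little Usable Information

Consider scalar predictions near $1/2$, and a rare observation that shifts the posterior slightly upward. A convex loss has a concave score, which needs a positive slope $S$ to profit from the shift. Regularity caps the score at $\Lambda$. Concavity forces it to keep falling on the other side. Posterior mass placed symmetrically at distance $C\Lambda/S$ therefore causes a net loss.

We place such mass at every dyadic distance $\delta$, with weight proportional to $1/\delta$. The loss is then proportional to $S$ and exceeds the gain. Only slopes of order $\Lambda$ remain useful, and these do little better than least squares.

Near zero there is no room for the lower tail, which is why the log loss escapes. A flatter proper loss can level off only by eventually falling quadratically, so the upper tail alone defeats it.

## 4 Examples

The table compares known upper bounds for unrestricted learners with the optimal rates for oracle-based learners, under the conditions of Section 2. Logarithmic factors in $A$, $n$ and $T$ are omitted.

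| Task | Surrogates | Unrestricted | Oracle-based |
|---|---|---|---|
| Bandit regret, $L^\star=0$ | Square loss | $A\log N$ | $\sqrt{AT\log N}$ |
| Bandit regret, $L^\star=0$ | Power loss $\alpha$ | $A\log N$ | $T^{\frac{1-\alpha}{2-\alpha}}(A\log N)^{\frac1{2-\alpha}}$ |
| Samples for small constant excess risk, full information | All convex | $\log N$ | $A\log N$ |
| $L_1$ regression error, $\sigma^2=\sqrt{\log N/n}$ | All convex | $(\log N/n)^{3/4}$ | $(\log N/n)^{1/2}$ |

By the third row, convex methods with full information need as many samples in the worst case as least squares needs with bandit feedback. When actions are combinatorial objects, this is an exponential separation from direct policy optimization.

## 5 Related Work

**Losses and adaptivity.** The closest result is Theorem 2 of Foster and Krishnamurthy (2021), which defeats one least-squares fit. Li, Han and Jun (2026) prove failures of square-loss and log-loss ERM under misspecification. Our bounds hold under realizability and cover arbitrary sequences of fits.

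Wang et al. (2024) obtain variance-dependent bounds by modeling the whole loss distribution. Theorem 1 gives a computational reason to use such a model, even where it is statistically unnecessary. The lower bounds of Jia et al. (2024) for variance adaptation come from bandit exploration, which plays no role in Theorem 1. A recent preprint (arXiv:2612.44162) obtains first-order regret with a classification oracle, whose objective is not convex in the predictions.

**Surrogate and oracle lower bounds.** Osokin, Bach and Lacoste-Julien (2017) show that calibration constants of convex surrogates can degrade with the number of labels. Hazan and Koren (2016) and Rohatgi and Foster (2025) study the power of oracles in online and reinforcement learning.

Wu (2026) proves lower bounds for transductive classification using a public set that meets every large halfspace, together with a reference execution. Lemma 1 has the same architecture. It adds Gibbs oracles, general surrogate families, and an account of what the learner infers from noisy observations.

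**Complexity measures.** The form of $\mathsf{sdec}$ follows the information ratio (Russo and Van Roy, 2018) and the Decision-Estimation Coefficient (Foster et al., 2021). Measuring information through a restricted family of predictors is due to Xu et al. (2020). The upper bound in Theorem 3 combines a per-round minimax step, as in Lattimore and György (2021), with the restarted experts of Hazan and Seshadhri (2009).

## 6 Discussion

For general function classes, the log loss provides adaptivity that least squares cannot reproduce, and no convex loss attains the variance-dependent rate (1).

Several questions remain. The upper bound in Theorem 3 uses Gibbs sampling, makes a number of calls polynomial in $|V|$, and need not run in polynomial time. We do not have a matching general upper bound with ERM alone. Our zero-loss lower bound needs logarithmically many actions. Finally, we do not treat objectives that couple different examples, or prove hardness for an explicit function class.

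## Appendix A: Proofs for the General Results (Section 3)

### A.1 Preliminaries

Let $\varphi(z)=(e^{\lambda z}-1)/\lambda$. It is increasing in $z$ and nondecreasing in $\lambda$. For $0\le z\le1/\lambda$,
$$\varphi(\pm z)\le\pm z+\lambda z^2,\qquad \varphi(z)\le2z,\qquad\varphi(-z)\le-z/2.\tag{2}$$
For $\lambda\le1/2$, $r\ge0$ and every real $z$,
$$r\varphi(z)-(e^z-1)\le2(r-1)(e^{z/2}-1)-(e^{z/2}-1)^2\le(r-1)^2.\tag{3}$$
For a fixed decision $a$, write $\Phi_y(g)=\mathbb E_\mu[P_M(y\mid a)\,\varphi(g(v(M)))]$. Then
$$I(a)\le\varphi(I(a))=\sum_y\sup_g\Phi_y(g).\tag{4}$$

Finally, suppose that $\Delta_t\in[0,1]$ has conditional mean $\bar\Delta_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t(\bar\Delta_t/2-\Delta_t)$ is a supermartingale. At any bounded stopping time, with probability at least $0.95$,
$$\sum_t\Delta_t\ge\frac12\sum_t\bar\Delta_t-3.\tag{5}$$

### A.2 Proof of Lemma 1

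Since $V^{\mathcal X}$ is finite, an ERM query can be simulated within total variation $0.01/Q$ by a Gibbs query on a large multiple of its objective. At a cost of $0.01$ in probability, we consider only Gibbs queries.

**The decoys.** Write $P_0=\nu^{\otimes\mathcal X}$. The sublevel sets of objectives are halfspaces in dimension at most $|\mathcal X|de^\Lambda\le ce^K$. By the Vapnik–Chervonenkis theorem, some list $\mathcal F_0$ of $N-1$ draws from $P_0$ gives every such set a frequency within $e^{-2K}$ of its probability. Fix this list.

**One query.** For an objective $J$ and $\theta\in[0,1]$, define
$$G_\theta=-\theta J-\log\mathbb E_{P_0}e^{-\theta J},\qquad P_\theta=e^{G_\theta}P_0,\qquad D_\theta=\mathbb E_{P_\theta}G_\theta .$$
The divergence $D_\theta$ is continuous and $D_0=0$. Choose $\theta=1$ if $D_1\le K$. Otherwise choose $\theta\in(0,1)$ with $D_\theta=K$.

Under $P_\theta$, the variable $G_\theta$ is a sum of independent log likelihood ratios, each at most $\Lambda$. We use the inequality
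$$r\log^2r\le(\Lambda+2)(r\log r-r+1)\qquad(0<r\le e^\Lambda).$$
With $z=\log r$, it follows from $e^{-z}\ge1-z+z^2/2$ for $z\le0$, and from $(2+z)e^{-z}\ge2-z$ for $z\ge0$. It gives $\mathrm{Var}_{P_\theta}(G_\theta)\le(\Lambda+2)K$. By Chebyshev's inequality, $P_\theta(|G_\theta-D_\theta|\le K/4)\ge1/2$.

Changing measure gives $P_0(G_\theta\ge D_\theta-K/4)\ge\frac12e^{-D_\theta-K/4}$. Hence at least $\frac14(N-1)e^{-D_\theta-K/4}$ decoys satisfy $G_\theta\ge D_\theta-K/4$.

Suppose that $G_\theta(f^\star)\le3K/4$.

- If $\theta=1$, the sum of $e^{G_1}$ over these decoys is at least $\frac14(N-1)e^{-K/2}$.
- If $\theta<1$, each of these decoys has objective at most $J(f^\star)$.

In both cases, the oracle returns $f^\star$ with probability at most $4e^{5K/4}/(N-1)\le0.01/Q$. Otherwise its answer has the law of the reference oracle's answer.

**The reference run.** Let $\eta(a,y)=\sup_g\mathbb E_\mu[e^{\lambda g(v(M))}\mid a,y]\ge1$. Given the past and $a_t$, the mean of $\eta(a_t,y_t)$ is $e^{\lambda I(a_t)}$. The event $\{t<\tau\}$ is determined before $y_t$ is drawn. Therefore
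$$\mathbb E\prod_{t<\tau}\eta(a_t,y_t)\le e^{\lambda K/4}.$$

Consider a query made in round $t\le\tau$, before $a_t$ is chosen. Let $f^{(t)}$ equal $f^\star$ on $z_1,\dots,z_t$ and $f^\circ$ elsewhere. Given the transcript, the values of $f^{(t)}$ are independent. Also, $G_\theta$ is a sum of one score per context. So the conditional mean of $e^{\lambda G_\theta(f^{(t)})}$ factors over contexts:

- A past context $z_s$ contributes at most $\eta(a_s,y_s)$.
- The current context has its prior law and contributes at most $e^{\lambda\min_aI(a)}\le e^{\lambda\Lambda}$.
- Every other context has law $\nu$ and contributes at most $1$, by Jensen's inequality.

By Markov's inequality, the probability that the $i$-th query occurs in a round $t\le\tau$ and has $G_\theta(f^{(t)})>3K/4$ is at most
$$e^{\lambda(\Lambda+K/4-3K/4)}\le e^{-\lambda K/4}\le0.01/Q.$$

We have $G_\theta(f^{(t)})=G_\theta(f^\star)$ unless the query contains some $z_s$ with $s>t$. Given the transcript, these points are uniform outside $\{z_1,\dots,z_t\}$. The probability that any query contains one is at most $Qk/(|\mathcal X|-T)\le0.01$.

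**Wrapping up.** The real contexts are distinct with probability at least $0.995$. Relabeling the pairs $(z_i,M_i)$ in order of appearance preserves their law, and then gives $x_t=z_t$. The five failure probabilities sum to at most $0.045$. ∎

### A.3 Proof of Theorem 3

**Lower bound.** Assume that $\Gamma:=\Gamma_\lambda(T,\log N)>0$, and put $\gamma=\Gamma/(2\log N)$. Then $T\,\mathsf{sdec}_{\gamma,\lambda}\ge\Gamma$. So some pair $(\mu,\nu)$ has $\bar\Delta(a)\ge\Gamma/(2T)+\gamma I(a)$ for all $a$.

Mix $\nu$ with the uniform distribution, giving the latter weight $1/T$. This raises each score, and hence each $I(a)$, by at most $2/T$. The mixture is $(1,\Lambda)$-regular for $\Lambda=\log(T|V|)$, and its scores are at most $\Lambda$. Lemma 1 applies, and every reference run satisfies
$$\sum_{t\le\tau}\bar\Delta(a_t)\ge\min\{\Gamma/2,\ \gamma(K/4-2)\}\ge c\,\Gamma .$$
Apply (5), transfer to the real run, and average over the planted instance.

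**Upper bound.** Set $\lambda=1/R$. The learner selects one surrogate $\psi_t$ after each round.

For $s\le t$, let $\nu_t^s$ be the law of $f(x_t)$ when $f$ is a Gibbs sample for the objective $\sum_{i=s}^{t-1}\psi_i(f(x_i))$. Estimate its atoms within $1/(T|V|)$, add $1/(T|V|)$ to each estimate, and normalize. This gives a distribution $\widehat\nu_t^s\ge\nu_t^s/(1+1/T)$ with full support. Polynomially many samples make all estimates accurate with probability at least $1-1/T$. We stop the analysis at the first failure, which costs at most $1$ in regret.

Start with weights $b_s^s=1$, and define
$$\nu_t=\frac1t\sum_{s\le t}b_t^s\,\widehat\nu_t^s,\qquad b_{t+1}^s=b_t^s\,\frac{\mathbb E_{\widehat\nu_t^s}e^{-\psi_t}}{\mathbb E_{\nu_t}e^{-\psi_t}} .$$
The update preserves total weight, so $\sum_{s\le t}b_t^s=t$. Let $g_t$ be the score of $\psi_t$ relative to $\nu_t$, evaluated at $f^\star(x_t)$. The Gibbs normalizers telescope:
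$$\prod_{i=s}^t\mathbb E_{\nu_i^s}e^{-\psi_i}\ge\frac1N\exp\Big(-\sum_{i=s}^t\psi_i(f^\star(x_i))\Big).$$
Hence every interval satisfies
$$\sum_{i=s}^tg_i\le\log b_{t+1}^s+1+\log N\le R.\tag{6}$$

We now specify the learner's choices. A pure strategy consists of a decision $a$ and a surrogate for each observation, with scores $g^y$ relative to $\nu_t$. By (4), the infimum of $\mathbb E[\Delta(M,a)-\gamma\varphi(g^y(v(M)))]$ over pure strategies is at most $\mathsf{sdec}_{\gamma,\lambda}$ under every prior. These payoffs are bounded and there are finitely many models. The minimax theorem gives a mixed strategy whose payoff under every model is at most
$$\epsilon:=\max\{\mathsf{sdec}_{\gamma,\lambda},0\}+1/T.$$
The learner plays this strategy, and takes $\psi_t$ to be the surrogate assigned to $y_t$.

Let $U_0=0$ and $U_t=\max\{0,U_{t-1}+g_t\}$. By (6), $e^{\lambda U_t}\in[1,e]$. Moreover,
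$$\lambda e^{\lambda U_{t-1}}\varphi(g_t)\le e^{\lambda U_t}-e^{\lambda U_{t-1}}.$$
Multiply the round-$t$ guarantee by $e^{\lambda U_{t-1}}$ and sum. The regret is at most $eT\epsilon+(e-1)\gamma R+1$. A near-optimal $\gamma$ gives the claim. ∎

## Appendix B: Proofs for Convex Losses (Section 2.1)

### B.1 Construction

Rescale to $y=2\ell-1$ and $v=2f-1$, and set $T=n+1$. Let $B\subseteq\{\pm1\}^A$ be closed under negation, with $|B|\le32A^4$, such that a uniform element has unbiased, four-wise independent coordinates. The standard linear code from cubic polynomials over a binary field, extended by the all-ones word, has these properties.

Fix $s\le1/4$ and $0<\beta\le s/2400$. Put $\zeta=\beta/s$ and $\delta_0=\beta/\sqrt A$. A *level* is a power of two $\delta\le2^{-8}$ for which
$$\rho_\delta:=512\,\delta_0^2/\delta\le s/4.$$
Then $2^{-8}$ is a level, the smallest level has $\rho_\delta>s/8$, and $\sum_\delta\rho_\delta\le s/2$.

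A model is a law for $y\in B\cup\{0\}$. Its correct prediction is its mean, and $y$ is observed under every decision. The prior $\mu$ is proportional to the following measure, which is uniform within each group.

1. *Spikes*, of total mass $1$, are indexed by $i\in[A]$ and $\xi=\pm1$. Each $b\in B$ has probability $(s+\beta\xi b_i)/|B|$, and otherwise $y=0$. The mean is $\beta\xi e_i$.
2. *Jitters*, of total mass $1/(1-\delta_0)$, are indexed by $b\in B$. With probability $\delta_0$, $y=b$. Otherwise, $y$ is uniform on $B$ with probability $s$ and zero with probability $1-s$. The mean is $\delta_0b$.
3. *Masks* at level $\delta$, of total mass $\rho_\delta$, are indexed by $b\in B$. Here $y=\pm b$ with probabilities $(1\pm\delta)/2$. The mean is $\delta b$.

The spikes create the regret, and the masks form the heavy tail. The jitters penalize scores that are very steep in a few coordinates.

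Put $\rho=\delta_0/(1-\delta_0)+\sum_\delta\rho_\delta\le s$, so that the total mass is $2+\rho$. Let $V$ consist of all the means and the origin. Let $\nu^\circ$ put mass $1/2$ on the origin, $1/4$ uniformly on the spike means, and $1/4$ uniformly on the jitter means. Set
$$\nu=(1-1/T)\,\nu^\circ+\mathrm{Unif}(V)/T,\qquad\Lambda=\log(T|V|),\qquad H=19\Lambda,\qquad\lambda=2^{-13}/H.$$

**Lemma 2.** *The usable information satisfies $I\le2/T+C\Lambda\beta^2/A$.*

### B.2 Proof of Theorem 1

Take $s=\sigma^2/4$ and
$$\beta=\min\Big\{s/2400,\ c\sqrt{A\log N/(n\log(An))}\Big\}.$$
Then $\beta\ge c/n$, so there are $O(\log(An))$ levels and $\Lambda=O(\log(An))$. Lemma 1 applies with $d=1$. By Lemma 2, $nI\le K/4$, so $\tau=T$. Treating the learner's output as its move in round $n+1$, the two runs have the same output with probability at least $0.95$.

In the reference run, the output is independent of $M_{n+1},\dots,M_k$. Spikes have prior probability at least $1/3$. For $A\ge2$, each action has mean regret $\beta/4$ under a uniform spike. For $A=1$, each prediction has mean absolute error at least $\beta/2$ under a uniform spike.

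Apply (5) over the contexts $z_{n+1},\dots,z_k$. With probability at least $0.95$, the error is at least $((k-n)\beta/24-3)/k\ge\beta/50$.

Finally, $\max_a\mathrm{Var}(\ell(a)\mid x)\le\mathbb P(y\ne0\mid x)/4$, whose prior mean is at most $3s/8$. Thus $\mathrm{Var}(\mathcal D)\le\sigma^2$ with probability at least $0.9$. All three events hold with probability at least $0.8$, and averaging gives the required instance. ∎

### B.3 Proofs for Supporting Lemmas

We first bound the contribution of a pair of opposite points.

**Lemma 3.** *Let $\lambda\le1/8$, $0\le\zeta\le1/100$, $\omega\in[1/4,1/2]$ and $g_\pm\le g_0\pm z$. Define*
$$P=\tfrac{1+\zeta}2\varphi(g_+)+\tfrac{1-\zeta}2\varphi(g_-)-(1-\omega)\Big(\tfrac{e^{g_+}+e^{g_-}}2-1\Big)-\omega(e^{g_0}-1).$$
*Then $P\le4\zeta^2-\min\{1,z^2\}/50$ and $P\le\zeta z+2\zeta z^2$.*

**Proof.** Write $g_\pm=\bar g\pm d$, $\eta=g_0-\bar g\ge0$ and $p_\pm=e^{g_\pm/4}-1$. Since $\omega\le1/2$, the AM–GM inequality gives
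$$(1-\omega)\tfrac{e^{g_+}+e^{g_-}}2+\omega e^{\bar g}-1\ge\Big(\tfrac{e^{g_+/2}+e^{g_-/2}}2\Big)^2-1\ge e^{g_+/2}+e^{g_-/2}-2 .$$
Together with $\varphi(g_\pm)\le4p_\pm$, this yields
$$P\le2\zeta(p_+-p_-)-p_+^2-p_-^2-\omega(e^{g_0}-e^{\bar g})\le4\zeta^2-\tfrac12(p_+^2+p_-^2)-\tfrac14e^{\bar g}\eta .$$
If $\max|g_\pm|>1$, this is at most $4\zeta^2-1/50$. Otherwise $|p_\pm|\ge|g_\pm|/5$, and it is at most $4\zeta^2-(g_+^2+g_-^2+2\eta)/50$. The first claim follows because $|z|\le|d|+\eta$.

For the second claim, if $|z|\ge1$ then $\zeta z+2\zeta z^2\ge\zeta\ge4\zeta^2\ge P$. If $|z|<1$ and $\max|g_\pm|>1$, then $P\le-\zeta\le\zeta z$. In the remaining case $|g_\pm|\le1$. Then (2), $e^{g_\pm}-1\ge g_\pm+g_\pm^2/3$ and $e^{g_0}-1\ge g_0$ give
$$P\le\zeta d-\omega\eta\le\zeta(d-\eta)=\zeta(g_+-g_0)\le\zeta z.\qquad∎$$

**Proof of Lemma 2.** Add $\log(1-1/T)$ to every score. This accounts for the term $2/T$. By the argument of (4), it remains to bound $\sum_y\sup_g\Phi_y(g)$ over concave $g$ with $\mathbb E_{\nu^\circ}e^g\le1$ and $g\le\Lambda$ on $V$.

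Let $g_0=g(0)$, and let $u$ be a supergradient of $g$ at the origin. Lemma 3 applies to any pair $\pm v$, with $z=\langle u,v\rangle$.

*The observation $y=0$.* The posterior is the equal mixture of a uniform spike and a uniform jitter. Add $1-\mathbb E_{\nu^\circ}e^g\ge0$ to the posterior mean of $\varphi(g)$. The result is an average of terms $P$ with $\zeta=0$ and $\omega=1/2$. Hence $\Phi_0(g)\le0$.

*The observation $y=b$.* The quantity $\Psi:=(2+\rho)|B|\,\Phi_b(g)$ is the integral of $\varphi(g)$ against a measure with three parts:

- mass $s$ spread evenly over the spike pairs $\pm\beta b_ie_i$, with each pair split in proportions $(1\pm\zeta)/2$;
- mass $s$ spread evenly over the jitter pairs $\pm\delta_0b'$, for $b'\in B$;
- mass $\delta_0/(1-\delta_0)$ at $\delta_0b$, and $\rho_\delta(1\pm\delta)/2$ at $\pm\delta b$ for each level, for a total of $\rho$.

It suffices to show that $\Psi\le C\Lambda\delta_0^2$.

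Suppose that $g_0<-18\Lambda$. Each pair has a point with $g\le g_0$, so by (2) its weighted average of $\varphi(g)$ is at most $-3\Lambda+2\Lambda$. Then $\Psi\le-2s\Lambda+2\rho\Lambda\le0$. We may therefore assume that $h:=g-g_0\le H$ on $V$ and $e^{\lambda g_0}\in[1/2,2]$.

On the third part of the measure, write $\varphi(g)=\varphi(g_0)+e^{\lambda g_0}\varphi(h)$ and use $\varphi(g_0)\le e^{g_0}-1$. Adding $(2s+\rho)(1-\mathbb E_{\nu^\circ}e^g)\ge0$ gives
$$\Psi\le s\,\Pi+e^{\lambda g_0}E .$$
Here $E$ is the integral of $\varphi(h)$ over the third part. The term $\Pi$ is the average of $P$ over spike pairs plus its average over jitter pairs. Both averages use $\omega=\frac12-\frac{\rho}{4s}$, and the jitter pairs use $0$ in place of $\zeta$.

*Bounding $\Pi$.* Put $S=\langle u,b\rangle$, $X=\delta_0^2|S|$ and $Z=\delta_0^2\|u\|_2^2$. The average of $z^2$ is $Z$ for both kinds of pairs. For jitter pairs, four-wise independence bounds the average of $z^4$ by $3Z^2$. By the Paley–Zygmund inequality, their average of $\min\{1,z^2\}$ is at least $\min\{1,Z\}/24$. Lemma 3 gives
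$$\Pi\le\min\{4\zeta^2,\ \zeta\beta S/A+2\zeta Z\}-\min\{1,Z\}/1200 .$$
Using $\zeta\le1/2400$ in each of the cases $Z\ge1$ and $Z<1$, we obtain $s\Pi\le\min\{4s\zeta^2,X\}$.

*Bounding $E$.* On $V$ we have $h(tb)\le\min\{tS,H\}$. The point $\delta_0b$ contributes at most $4\min\{X,\delta_0H\}$.

Call a level *small* if $\delta|S|<32H$, and *large* otherwise. By (2), a small level contributes at most
$$\rho_\delta(\delta^2|S|+\lambda\delta^2S^2)=512X(\delta+\lambda\delta|S|).$$
These contributions sum to at most $512X(2^{-7}+64\lambda H)=8X$. At a large level, one of the two points has $h\le-32H$ and carries at least a quarter of the mass. Its level contributes at most $\rho_\delta(2H-4H)=-2H\rho_\delta$.

There are three cases.

1. *All levels are small.* Then $|S|<2^{13}H$, so $\Psi\le X+2\cdot12X\le C\Lambda\delta_0^2$.
2. *Both kinds occur.* The least large level has $\delta|S|<64H$ and contributes at most $-16X$. So $E\le-4X$ and $\Psi\le X-2X\le0$.
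3. *All levels are large.* Then $E\le4\delta_0H-Hs/4\le-Hs/8$, so $\Psi\le4s\zeta^2-Hs/16\le0$. ∎

## Appendix C: Proofs for Proper Losses (Section 2.2)

### C.1 Construction

Fix $q\in[1/A,1/2]$ and $\varepsilon\in[1/T,1]$. Put $\Lambda=12\log T$ and $\rho=q\varepsilon^2/\Lambda$.

We describe a mean $v\in[0,1/2]$ by either of the coordinates $t=W(v)/W(m)$ and $u=v/m$. Since $W$ is concave, $u(t)$ is convex and increasing, with $u(0)=0$ and $u(1)=1$. Let $t^*$ be the largest power of two that is at most $1/\kappa(m)$. Then
$$t^*\le u(t^*)\le1/(2m)\le T.$$

Define a distribution $\nu_1$ on means as follows:

- mass $q$ at $u=1-\varepsilon$, whose other coordinate is some $t_-\in[1-\varepsilon,1)$;
- mass $\rho/(t\,u(t))$ at each *tail point* $t=2,4,\dots,t^*$;
- the remaining mass, which is at least $1/4$, at $t=u=1$.

Every atom has mass at least $e^{-\Lambda}$, and there are at most $\Lambda$ tail points. Also $\bar u:=\mathbb E_{\nu_1}u\in[1-q\varepsilon,1]$. Let $\mu=\nu=\nu_1^{\otimes A}$, with independent Bernoulli losses. Then $\nu$ is $(A,\Lambda)$-regular.

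**Lemma 4.** *For $\lambda=c/\Lambda^3$, every action satisfies $I(a)\le\min\{\Lambda,\ Cq\varepsilon^2m\kappa(m)\Lambda^2\}$.*

### C.2 Proof of Theorem 2

With probability $(1-q)(1-(1-q)^{A-1})\ge1/4$, a given action has mean at least $m$ while another has mean $(1-\varepsilon)m$. Hence $\bar\Delta(a)\ge\varepsilon m/4$. Suppose that
$$Tq\varepsilon^2m\kappa(m)\Lambda^2\le c\log N.\tag{7}$$
Lemma 4 then gives $\tau=T$. By Lemma 1 and (5), the real run has $\sum_t\Delta(M_t,a_t)\ge T\varepsilon m/8-3$ with probability at least $0.9$.

For part 1, take $q=1/A$ and the largest $\varepsilon\le1$ satisfying (7). The assumptions on $m$ and $N$ ensure that $\varepsilon\ge1/T$ and $T\varepsilon m\ge48$. The planted instance has $\mathbb EL^\star\le m$, so $L^\star\le10m$ with probability at least $0.9$.

For part 2, take $q=12\log T/A$ and $\varepsilon=1$, so that (7) holds by assumption. The probability that some context $z_i$ has no zero-loss action is at most $100T^2e^{-qA}\le0.1$.

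In both cases, averaging gives an instance with the stated optimal loss and regret. ∎

### C.3 Proof of Lemma 4

A score is a sum of one score per action. The unplayed coordinates keep their prior law, so each contributes a factor of at most $1$ to $e^{\lambda I(a)}$. We may therefore work with one coordinate and a score $g$ satisfying $\mathbb Ee^g=1$, where $\mathbb E$ is expectation under $\nu_1$. In particular, $g\le\Lambda$ on the support, so $I(a)\le\Lambda$. We bound the two terms in (4).

**Observing loss zero.** The posterior density is $(1-v)/(1-\mathbb Ev)$. Since $u(t)/t$ is nondecreasing, (3) gives
$$\Phi_0(g)\le4\,\mathbb E(v-m)^2\le4m^2\big(q\varepsilon^2+\rho\Lambda\,u(t^*)/t^*\big)\le4q\varepsilon^2m/t^* .$$

**Observing loss one.** This has probability at most $m$, and the posterior density is $r=u/\bar u$. Since $1/t^*\le2\kappa(m)$, it suffices to prove
$$\mathbb E[r\varphi(g)]\le Cq\varepsilon^2\Lambda^2/t^*.\tag{8}$$

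As a function of $t$, the score is an affine function minus a nonnegative multiple of $U(t)=\int_0^tu(t')\,dt'$. Put $g_0=g(1)$, $g_-=g(t_-)$ and $b=(g_0-g_-)/(1-t_-)$. Newton's interpolation formula gives
$$h(t):=g(t)-g_0=b(t-1)-\omega(t),$$
where $\omega(t)$ is a nonnegative multiple of $(t-t_-)(t-1)\,U[t_-,1,t]$. The divided difference $U[t_-,1,t]$ is nonnegative and nondecreasing in $t$, because $U'=u$ is increasing and convex. Consequently,
$$\omega(Dt)\ge D^2\omega(t)\ge0\qquad(t\ge2,\ D\ge1,\ Dt\le t^*).\tag{9}$$

*Two easy cases.* If $b\le0$, concavity makes $g$ nonincreasing on the support, while $r$ is increasing. Then $\mathbb E[r\varphi(g)]\le\mathbb E\varphi(g)\le0$.

If $b>0$ and $g_0<-8\Lambda$, then $\varphi(g)\le-4\Lambda$ on $\{t_-,1\}$, which has posterior mass at least $1/2$. Elsewhere $\varphi(g)\le2\Lambda$, so (8) again holds.

We may now assume that $b>0$, that $h\le H:=9\Lambda$ on the support, and that $e^{\lambda g_0}\in[1/2,2]$. With $\chi(z)=e^z-1-\varphi(z)\ge0$, we have
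$$\mathbb E[r\varphi(g)]=\mathbb E[(r-1)(\varphi(g)-\varphi(g_0))]-\mathbb E\chi(g).$$

*The bulk.* Let $d=1-r(t_-)\in[0,\varepsilon]$. The points $t_-$ and $1$ contribute at most
$$qd\,(\varphi(g_0)-\varphi(g_-))-q\chi(g_-)-\tfrac14\chi(g_0).$$
Dropping the last two terms bounds this by $2q\varepsilon^2b$. Alternatively, applying (3) with $r=1-d$ and with $r=1+4qd$ bounds it by $qd^2+4q^2d^2\le3q\varepsilon^2$. With $b'=\min\{b,H\}$, the bulk therefore contributes at most $3\rho\Lambda b'$.

*The tail.* A tail point $t$ contributes at most $a_t\varphi(h(t))$, where
$$a_t=e^{\lambda g_0}\,\frac\rho t\Big(\frac1{\bar u}-\frac1{u(t)}\Big)\in\Big[\frac\rho{4t},\ \frac{4\rho}t\Big].$$
Since $h(t)\le\min\{bt,H\}\le b't$, this contribution is at most $8\rho b'$. The bulk and all positive tail contributions thus total at most $11\rho\Lambda b'$.

Let $t_0$ be the power of two with $4H\le b't_0<8H$, so that $t_0\ge4$. Let $D$ be the least power of two with $D\ge704\Lambda$.

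If $Dt_0>t^*$, then $b'\le8HD/t^*$, which proves (8).

Otherwise, $t_0$ and $Dt_0$ are tail points. From $h(t_0)\le H$ we get $\omega(t_0)\ge bt_0/2$. By (9),
$$h(Dt_0)\le bt_0(D-D^2/2)\le-HD^2 .$$
Our choice of $\lambda$ ensures that $\lambda HD^2\le1$. By (2), the point $Dt_0$ contributes at most
$$-\frac{\rho HD}{8t_0}\le-\frac{\rho Db'}{64}\le-11\rho\Lambda b'.$$
Hence $\mathbb E[r\varphi(g)]\le0$. ∎

### C.4 Proof of Corollary 1

Here $\kappa(m)=(2m)^{1-\alpha}$. If $m\ge m_\alpha$, the lower bound is part 1 of Theorem 2 with parameter $m/10$. Otherwise, it is part 2 with parameter $c\,(A\log N/(T\log^3T))^{1/(2-\alpha)}$.

For the upper bound we may assume that $m\ge m_\alpha$. We use Theorem 4 of Foster and Krishnamurthy (2021). It states that for $y\in[0,1]^A$ and $\gamma\ge2A$, their reweighted inverse gap distribution $p$ satisfies, for every $f\in[0,1]^A$,
$$\sum_ap_a\big(f_a-\min_{a'}f_{a'}\big)\le\frac{5A}\gamma\sum_ap_af_a+7\gamma\sum_ap_a\frac{(y_a-f_a)^2}{y_a+f_a}.\tag{10}$$
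By homogeneity, this holds for all nonnegative vectors.

For labels $y\in[0,1]$, the derivatives of the power loss in $p$ are
$$\ell_w'=(p-y)p^{-\alpha},\qquad\ell_w''=(1-\alpha)p^{-\alpha}+\alpha yp^{-\alpha-1}.$$
If $p\ge y$, then $(\ell_w')^2\le p^{-\alpha}\le\ell_w''/(1-\alpha)$. If $p<y$, then $(\ell_w')^2\le yp^{-2\alpha}\le\ell_w''$, because $p^{-\alpha}\le\alpha/p+1-\alpha$. So the loss is $(1-\alpha)$-exp-concave, and the exponential-weights mean $\widehat y_t$ has regret at most $R_\alpha=\log N/(1-\alpha)$.

Apply (10) to $\widehat y_t+m$ and $f^\star(x_t)+m$. For scalars $y,f\in[0,1]$,
$$\frac{(y-f)^2}{y+f+2m}\le m^{\alpha-1}\frac{(y-f)^2}{\max\{y,f\}^\alpha}\le2m^{\alpha-1}\big(\ell_w(y,f)-\ell_w(f,f)\big).$$
The loss is affine in its label, so summing over rounds gives
$$\mathbf{Reg}\le\frac{5A}\gamma(\mathbf{Reg}+2Tm)+14\gamma m^{\alpha-1}R_\alpha .$$
Take $\gamma=10\sqrt{ATm^{2-\alpha}/\log N}$, which is at least $10A$. This yields $\mathbf{Reg}=O_\alpha(\sqrt{ATm^\alpha\log N})$.

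Finally, polynomially many Gibbs samples estimate every $\widehat y_t$ within $m/T$, with total failure probability at most $1/T$. Using these estimates changes the bound by a constant factor and an additive constant. ∎
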